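# The Price of an Unknown Logging Policy in Bayesian Counterfactual Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Logging policy regularization keeps a policy learned from bandit logs close to the policy that produced them. When the latter is unknown, London and Sandler propose estimating it by regularized maximum likelihood. We study the limits of this and every other substitute. For every sample size $n$, we construct a well-specified softmax problem with three parameters on which the logging policy earns reward near one, while their procedure earns reward near zero for all regularization parameters. We then show that a convex program on the logged propensities learns any $d$-parameter softmax logging policy with expected total variation error at most $d/(n+1)$. Finally, we prove matching upper and lower bounds on the minimax regret. With three or more actions and a bounded $q$-th moment of the importance weights, not knowing the logging policy adds a term of order $(d/n)^{1-1/q}$. At $q=2$, this erases the worst-case advantage over standard $L_2$ regularization.

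## 1 Introduction

A deployed decision system is usually improved in small steps, each trained on the logs of its predecessor. Learning from such logs is known as *counterfactual risk minimization* (CRM) [14]. London and Sandler [11] gave a PAC-Bayesian analysis of CRM in which the prior is centered at the logging policy. The resulting *logging policy regularization* (LPR) is attractive because its statistical cost can depend on the size of the update rather than the size of the model.

Often the logs are available but the logging policy's parameters are not. For this case, London and Sandler fit the logging policy to the logged actions and regularize toward the fit. They prove a risk bound for this two-step procedure, and in their experiments it performs almost as well as LPR with the true parameters. A risk bound certifies the policy that was returned, but does not say how much was lost by learning the prior. Later work has tightened the PAC-Bayesian bounds for a given prior [1, 7, 12, 13], and has proved minimax rates for objectives regularized toward a given reference policy [8]. To our knowledge, the cost of learning the prior has not been determined.

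In this work, we determine it up to constant factors. We begin with an example showing that the two-step procedure has no nontrivial regret guarantee in terms of the dimension and sample size alone. With three parameters and any amount of data, it can turn a nearly perfect logging policy into a nearly worthless one, even under oracle tuning.

We then give a procedure that has such a guarantee. In place of maximizing the likelihood, it requires each logged action to be at least as likely as its logged propensity. The resulting error, $d/(n+1)$, does not depend on the number of actions or the norm of the parameters. This rate was previously known for tabular policies [16]. We combine the estimate with a cap on how much the update may amplify any action.

We end by showing that the procedure is minimax optimal. Suppose that the update has norm $\rho$, and that $M$ controls the $q$-th moment of its importance weights. For three or more actions, and $\ln n\lesssim\rho\le\sqrt d$, the minimax regret is of order
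$$
\rho\sqrt{\frac Mn}+\Big(\frac{Md}{n}\Big)^{1-1/q}.
$$
The first term is the rate when the logging policy is known. With bounded weights, the second term eventually becomes negligible. With only bounded variance, it never does. With two actions, it drops to $d/n$, but no method that uses the propensities only as importance weights can obtain this improvement.

## 2 Preliminaries

Let $\mathcal X$ be a set of contexts and $\mathcal A$ a set of $k\ge2$ actions. A known feature map, $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$, with $\|\phi\|\le1$, defines the *softmax policies*
$$
\varsigma_\theta(a\mid x)\propto\exp(\theta\cdot\phi(x,a)).
$$
The logging policy is $\pi_0=\varsigma_{\theta_0}$, for an arbitrary $\theta_0\in\mathbb R^d$. An example, $(x,a,p,r)$, consists of a random context $x$, an action $a\sim\pi_0(\cdot\mid x)$, its *propensity* $p=\pi_0(a\mid x)$, and a reward $r\in[0,1]$. The distributions of the context and of the reward given $(x,a)$ are unknown. We observe $n$ independent examples.

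The *risk* of a policy and the distance between two policies are
$$
R(\pi)=1-\mathbb E_x\,\mathbb E_{a\sim\pi(\cdot\mid x)}\,\mathbb E[r\mid x,a],
\qquad
\mathrm{TV}(\pi,\pi')=\mathbb E_x\sum_a\big(\pi(a\mid x)-\pi'(a\mid x)\big)_+ .
$$

### 2.1 Bayesian Policies

A distribution $Q$ over parameter updates, $v\in\mathbb R^d$, defines the policy $\pi_Q=\mathbb E_{v\sim Q}\,\varsigma_{\theta_0+v}$. Taking $Q_u=\mathcal N(u,I)$ gives the *mixed logit* policies of [11] with unit variance. The LPR prior is $Q_0$, and $\mathrm{KL}(Q_u\|Q_0)=\|u\|^2/2$.

We measure how well the logs cover $Q$ through the importance weights, $w_v=\varsigma_{\theta_0+v}(a\mid x)/\pi_0(a\mid x)$. For $2\le q<\infty$, let
$$
M_q(Q)=\big(\mathbb E\,w_v^{\,q}\big)^{1/(q-1)},\qquad M_\infty(Q)=\operatorname{ess\,sup}w_v,
$$
where $v\sim Q$ and $(x,a)$ is an independent logged pair. Equivalently, $M_q(Q)$ is the $L^{q-1}$ norm of $w_v$ when $a$ is drawn from $\varsigma_{\theta_0+v}$. Hence $M_2(Q)\le M_q(Q)$.

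### 2.2 The Two-Step Procedure

Given $\lambda_1,\lambda_2>0$ and a truncation level $\tau\in(0,1)$, the procedure of [11] computes
$$
\hat\theta=\arg\min_\theta\ -\frac1n\sum_{i=1}^n\ln\varsigma_\theta(a_i\mid x_i)+\lambda_1\|\theta\|^2,\tag{1}
$$
$$
\tilde\theta\in\arg\min_\theta\ -\frac1n\sum_{i=1}^n\frac{r_i\,\ell(\varsigma_\theta(a_i\mid x_i))}{\max\{p_i,\tau\}}+\lambda_2\|\theta-\hat\theta\|^2 .\tag{2}
$$
Here $\ell$ is either the identity, which gives the truncated inverse propensity score (IPS) objective, or the logarithm, which gives its convex surrogate.

## 3 A Counterexample with Three Parameters

Since the model is well specified, one might expect the procedure to do about as well as the logging policy once $n\gg d$. Our first result shows otherwise.

**Theorem 1.** *For any $n\ge1$ and $\epsilon\in(0,1/2)$, there is a problem with $d=3$, finite $\mathcal X$ and $\mathcal A$, and $R(\pi_0)\le\epsilon$, for which the following holds with probability at least $1-\epsilon$. Simultaneously for all $\lambda_1,\lambda_2>0$, all $\tau\in(0,1)$ and both choices of $\ell$, every minimizer of (2) satisfies*
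$$
R(\varsigma_{\tilde\theta})\ge1-2\epsilon .
$$

The proof is in Appendix A.1. We arrange that the likelihood is maximized at a point on a strictly convex curve, and that this point identifies the contexts in the sample. Each such point can be separated from the others by a line. For each line, we add a zero-reward action that dominates beyond the line, but only in contexts missing from the corresponding sample. A third parameter ensures that regularization strong enough to avoid these actions also loses the reward.

Deploying a mixed logit policy centered at $\tilde\theta$ does not help. By [11, Lemma 3], Gaussian parameter noise of variance at most one increases each action probability by a factor of at most $e^2$. In contrast, LPR with the true $\theta_0$ recovers $\pi_0$ as $\lambda_2\to\infty$.

**Remark 1.** In the example, $k$ and $\|\theta_0\|$ grow very quickly with $n$. It is therefore consistent with covering-number bounds for maximum likelihood [6], and with the risk bound and experiments of [11]. Assigning a bad solution to each possible sample is a familiar device in lower bounds for empirical risk minimization [4, 5]. Here the model is well specified, the likelihood has a unique maximizer, and the failure persists for all regularization parameters in both steps.

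## 4 Learning the Prior from Propensities

Equation (1) ignores the propensities. We now use them, reserving the first $m$ examples for this purpose.

### 4.1 A Convex Estimator

Let $\bar\pi=\varsigma_{\bar\theta}$, where
$$
\bar\theta=\arg\min_\theta\ \|\theta\|^2\quad\text{subject to}\quad\varsigma_\theta(a_i\mid x_i)\ge p_i,\quad i=1,\dots,m.\tag{3}
$$
This program is convex because $\ln\varsigma_\theta(a\mid x)$ is concave in $\theta$, and $\theta_0$ is feasible. When $k=2$, we impose the constraints with equality, which makes them linear in $\theta$.

**Theorem 2.** *For every $\theta_0$, $\phi$ and $k$, and every context distribution,*
$$
\mathbb E\,\mathrm{TV}(\bar\pi,\pi_0)\le\frac d{m+1}.
$$
*If $k=2$, then moreover $\Pr\{\bar\pi(\cdot\mid x)\ne\pi_0(\cdot\mid x)\}\le d/(m+1)$ for a fresh context $x$.*

We use a result of Calafiore and Campi [3], whose short proof we recall in Appendix A.2.

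**Lemma 1.** *Let $K_1,\dots,K_{m+1}$ be i.i.d. closed convex subsets of $\mathbb R^d$ with a common point. The minimum-norm point of $K_1\cap\dots\cap K_m$ lies outside $K_{m+1}$ with probability at most $d/(m+1)$.*

*Proof of Theorem 2.* Let $K_i$ be the constraint set of example $i$, and let $K_{m+1}$ be that of a fresh example. For every context,
$$
\sum_a\big(\pi_0(a\mid x)-\bar\pi(a\mid x)\big)_+\le\Pr_{a\sim\pi_0(\cdot\mid x)}\big\{\bar\pi(a\mid x)<\pi_0(a\mid x)\big\}.
$$
The expectation of the right side is at most $\Pr\{\bar\theta\notin K_{m+1}\}$, so Lemma 1 gives the first claim. When $k=2$, the event $\bar\theta\in K_{m+1}$ says exactly that $\bar\pi$ and $\pi_0$ agree at the fresh context. ∎

On the problem of Theorem 1, with $m=n$, this estimator has expected risk at most $\epsilon+3/(n+1)$. It does not rely on infinitely precise propensities. If the inequalities in (3) use rounded values in $[(1-\xi)p_i,\,p_i]$, the same proof bounds the error by $d/(m+1)+\xi$.

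**Remark 2.** The closest result is due to Zhao and Zhu [16]. For tabular policies, they show that observing the probabilities of the sampled actions improves the minimax error from $\sqrt{|\mathcal X|k/m}$ to $|\mathcal X|k/m$. Theorem 2 extends the faster rate to arbitrary features. It can also be seen as a stochastic counterpart of the compression scheme for linear multiclass classifiers in [4]. Related feedback has recently been studied for particular parametric families, also by compression [9], and for finite policy classes under reverse KL loss [10].

### 4.2 Capping the Update

A small error in $\bar\pi$ can become large when an update amplifies rare actions. We therefore fix a cap, $C\in[1,\infty]$. For a policy $\pi$ with full support, define
$$
\pi^v(a\mid x)=\pi(a\mid x)\min\big\{C,\ b\,e^{v\cdot\phi(x,a)}\big\},
$$
where $b=b(\pi,v,x)>0$ makes the probabilities sum to one. Such a $b$ exists by continuity. If $C=\infty$, then $(\varsigma_\theta)^v=\varsigma_{\theta+v}$. Capped density ratios are also used in approximate rejection sampling [2].

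**Lemma 2.** *For $C<\infty$ and every fixed $v$,*
$$
\mathrm{TV}(\pi^v,\varsigma_{\theta_0+v})\le C\,\mathrm{TV}(\pi,\pi_0)+\mathbb E\,(w_v-C)_+ .
$$

*Proof.* Fix a context, and omit it from the notation. Write $g(a)=e^{v\cdot\phi(x,a)}$, and let $b$ and $b_0$ be the normalizers of $\pi^v$ and $\pi_0^v$. If $b\le b_0$, then
$$
\pi^v-\pi_0^v\le(\pi-\pi_0)\min\{C,b_0g\}\le C(\pi-\pi_0)_+ .
$$
If $b>b_0$, exchange the two policies. In both cases, summing over actions gives $\mathrm{TV}(\pi^v,\pi_0^v)\le C\,\mathrm{TV}(\pi,\pi_0)$.

Next, $1=\mathbb E_{\pi_0}\min\{C,b_0g\}\le b_0\,\mathbb E_{\pi_0}g$, so $b_0g\ge g/\mathbb E_{\pi_0}g=w_v$. Therefore $\varsigma_{\theta_0+v}-\pi_0^v\le\pi_0\,(w_v-C)_+$. Sum over actions, apply the triangle inequality, and average over contexts. ∎

### 4.3 Risk and Regret Bounds

We place a fixed prior, $P$, on the update, and deploy $\bar\pi^Q=\mathbb E_{v\sim Q}\,\bar\pi^v$. The posterior is learned from the remaining $n'=n-m$ examples. We use the logarithmic smoothing of Sakhi et al. [13], $\psi(z)=\eta^{-1}\ln(1+\eta z)$, and minimize
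$$
U(Q)=1-\frac1{n'}\sum_{i>m}\mathbb E_{v\sim Q}\,\psi\Big(\frac{r_i\,\bar\pi^v(a_i\mid x_i)}{p_i}\Big)+\frac{\mathrm{KL}(Q\|P)}{\eta n'} .
$$

**Theorem 3.** *Fix $P$, $\eta>0$, $C\in[1,\infty)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all posteriors satisfy $R(\bar\pi^Q)\le U(Q)+\ln(1/\delta)/(\eta n')$. Further, if $\hat Q$ minimizes $U$ over a fixed family, then every $Q$ in that family satisfies*
$$
\mathbb E\,R(\bar\pi^{\hat Q})-R(\pi_Q)\le\frac{\eta M_2(Q)}2+\frac{\mathrm{KL}(Q\|P)}{\eta n'}+\frac{Cd}{m+1}+\mathbb E_{v\sim Q}\,\mathbb E\,(w_v-C)_+ .\tag{4}
$$
*If $k=2$ and we take $C=\infty$, the last two terms can be replaced by $d/(m+1)$. If $\pi_0$ is known and we take $\bar\pi=\pi_0$, $m=0$ and $C=\infty$, they can be omitted.*

*Proof.* The risk bound follows from the usual PAC-Bayesian argument. Condition on the first $m$ examples. The variable $X_v=r\,\bar\pi^v(a\mid x)/p$ has mean $1-R(\bar\pi^v)$. Let
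$$
f(v)=\sum_{i>m}\ln(1+\eta X_{v,i})-\eta n'\,\mathbb EX_v,\qquad Z=\mathbb E_{v\sim P}\,e^{f(v)} .
$$
Independence and $1+z\le e^z$ give $\mathbb EZ\le1$. The Donsker–Varadhan inequality, $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln Z$, rearranges to
$$
R(\bar\pi^Q)\le U(Q)+\frac{\ln Z}{\eta n'}\qquad\text{for all }Q.
$$
Markov's inequality gives the first claim. Since $\mathbb E\ln Z\le0$, we also have $\mathbb E\,R(\bar\pi^{\hat Q})\le\mathbb E\,U(Q)$.

On $[0,\infty)$, the function $\psi$ is increasing and 1-Lipschitz, and $\psi(z)\ge z-\eta z^2/2$. Hence
$$
\begin{aligned}
\mathbb E\,\psi(X_v)&\ge\mathbb E\,\psi(rw_v)-\mathbb E\,(rw_v-X_v)_+\\
&\ge1-R(\varsigma_{\theta_0+v})-\tfrac\eta2\,\mathbb E\,w_v^2-\mathrm{TV}(\varsigma_{\theta_0+v},\bar\pi^v).
\end{aligned}
$$
Average over $v\sim Q$ and the first $m$ examples, and apply Lemma 2 and Theorem 2. This proves (4). When $C=\infty$, the policies $\bar\pi^v$ and $\varsigma_{\theta_0+v}$ agree at every context where $\bar\pi$ and $\pi_0$ do, which gives the two remaining claims. ∎

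Given $\rho>0$, $M\ge2$ and $q\in[2,\infty]$, call an update $u$ *admissible* if $\|u\|\le\rho$ and $M_q(Q_u)\le M$.

**Corollary 1.** *Take $P=Q_0$, the family $\{Q_u:u\in\mathbb R^d\}$, and $m=\lfloor n/2\rfloor$. There are $\eta$ and $C$, depending only on $(n,d,\rho,M,q)$, such that every admissible $u$ satisfies*
$$
\mathbb E\,R(\bar\pi^{\hat Q})-R(\pi_{Q_u})\le\rho\sqrt{\frac{2M}n}+\Big(\frac{2Md}n\Big)^{1-1/q}.
$$
*With the variants in Theorem 3, the last term becomes $2d/n$ if $k=2$, and disappears if $\pi_0$ is known.*

*Proof.* A minimizer exists because $U(Q_u)$ is continuous and coercive in $u$. With $\eta=\rho/\sqrt{Mn'}$, the first two terms of (4) sum to at most $\rho\sqrt{M/n'}$.

Let $t=Md/(m+1)\le2Md/n$. We may assume $t\le1$, since the bound is otherwise trivial. If $q=\infty$, take $C=M$. Otherwise, let $C_0=Mt^{-1/q}\ge2$ and $C=(1-1/q)C_0\ge1$. Young's inequality gives $w\le C+w^q/(qC_0^{q-1})$ for $w\ge0$. The last two terms of (4) are thus at most $(1-1/q)\,t^{1-1/q}$ and $t^{1-1/q}/q$, respectively. ∎

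## 5 Lower Bounds

We now show that Corollary 1 is optimal up to constants. Fix $(n,d,k,\rho,M,q)$. The *minimax regret* is
$$
\inf_{\text{learner}}\ \sup_{\text{problem}}\ \sup_{u\text{ admissible}}\ \big[\mathbb E\,R(\hat\pi)-R(\pi_{Q_u})\big],
$$
where $\hat\pi$ is the learner's output. The learner knows these six parameters and $\phi$. It may randomize, and it may output any policy. We distinguish three kinds of learner:

1. An *informed* learner observes the examples and $\theta_0$.
2. An *uninformed* learner observes the examples, including their exact propensities.
3. A *weight-only* learner observes the triples $(x_i,\,a_i,\,r_i/\max\{p_i,\tau\})$, for an arbitrary fixed $\tau\in[0,1)$.

The two-step procedure is weight-only. It remains so if (1) is replaced by any other estimator based on contexts and actions, or if $\lambda_1$ and $\lambda_2$ are tuned by cross-validation with the truncated IPS estimator.

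**Theorem 4.** *There is an absolute constant $M_0$ such that the following holds. Suppose that $q\in[2,\infty]$, $M\ge M_0$, $Md\le n$ and $4\ln n\le\rho\le\sqrt d$. Then, up to absolute constant factors, the minimax regret is given by the table below.*

| Learner | Actions | Minimax regret |
|---|---|---|
| informed | $k\ge2$ | $\rho\sqrt{M/n}$ |
| uninformed | $k=2$ | $\rho\sqrt{M/n}+d/n$ |
| uninformed | $k\ge3$ | $\rho\sqrt{M/n}+(Md/n)^{1-1/q}$ |
| weight-only | $k\ge2$ | at least $\rho\sqrt{M/n}+(Md/n)^{1-1/q}$ |

The upper bounds are Corollary 1, and we prove the lower bounds in Appendix A.3. In the hard problems, the logging policy has learned where a rare action is useful, and the update simply makes that action more frequent. An informed learner inherits this knowledge through the prior, while an uninformed learner must find it in the logs. With two actions, the propensity of the common action reveals it. With three, a second rare action can keep that propensity constant.

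For $k\ge3$ and $q>2$, the second term falls below the first when
$$
n\ge Md\,(d/\rho^2)^{q/(q-2)}.
$$
With bounded weights, this threshold is $Md^2/\rho^2$. When $q=2$, there is no such threshold: the regret is of order $\sqrt{Md/n}$ throughout the stated range of $\rho$. Knowing the logging policy is then worth a factor of $\sqrt d/\rho$.

**Remark 3.** In our hard problems with $k=3$, we have $\|\theta_0+u\|^2\le2d$. Suppose we minimize $U$ with $\bar\pi$ uniform, $m=0$ and $C=\infty$, which amounts to standard $L_2$ regularization. The proof of Theorem 3, applied to the posterior $Q_{\theta_0+u}$, bounds the regret by $\sqrt{2Md/n}$ for a suitable $\eta$. Thus, when $q=2$, no way of learning the prior improves on $L_2$ regularization by more than a constant factor in the worst case over these problems.

## 6 Conclusion

We have determined the minimax cost of learning the prior in logging policy regularization. Maximum likelihood can fail completely with three parameters, and using the propensities only as weights is suboptimal with two actions. Using them as constraints, and capping the update, attains the optimal rate, which is governed by the tails of the importance weights. Our guarantees assume that the logging policy belongs to the softmax class, and our posterior objective, like the IPS objective, is non-convex. We leave misspecified logging policies and efficient posterior optimization open.

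## A Deferred Proofs

### A.1 Proof of Theorem 1

We ignore the constraint $\|\phi\|\le1$ during the construction. Dividing all features by a constant, and multiplying $\theta_0$ by the same constant, only rescales $\lambda_1$ and $\lambda_2$. Write $\theta=(y,z)$, with $y\in\mathbb R^2$ and $z\in\mathbb R$.

**Encoding the sample.** Contexts are uniform on $\{1,\dots,N\}$, where $N=\lceil n/\epsilon\rceil$. Let $t_x=(n+1)^{-x}$, and let $T\subset(0,1)$ be the finite set of possible values of $t=\frac1n\sum_it_{x_i}$. The base-$(n+1)$ expansion of $nt$ gives the number of occurrences of each context. In particular, $t$ determines the set $\mathcal X_t$ of sampled contexts.

For $t\in(0,1)$, define
$$
g_t(y)=te^{-y_1}+(1-t)e^{-y_2}+\tfrac14\big(e^{y_1}+e^{y_2}\big).
$$
This function is affine in $t$ and coercive in $y$. Its unique minimizer and its minimum are
$$
y(t)=\tfrac12\big(\ln(4t),\ \ln(4-4t)\big),\qquad g_t^*=\sqrt t+\sqrt{1-t}\le\sqrt2 .
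$$
With $b_t=(t,1-t)$, we have
$$
b_t\cdot y(t')=\tfrac12\big(\ln4+t\ln t'+(1-t)\ln(1-t')\big).
$$
This is uniquely maximized at $t'=t$, where it is at least $\frac12\ln2$. For each $t\in T$, we can therefore choose $c_t>0$ with
$$
\max_{t'\in T\setminus\{t\}}b_t\cdot y(t')<c_t<b_t\cdot y(t).\tag{5}
$$
The sublevel sets of $g_t$ shrink to $y(t)$, and $T$ is finite. Hence there is a $\kappa\in(0,1)$ such that, for all $t\in T$,
$$
g_t(y)\le g_t^*+3\kappa\quad\Longrightarrow\quad b_t\cdot y\ge c_t+\kappa .\tag{6}
$$

Fix a rational $\omega$ with $0<\omega\le\kappa\epsilon/(20n)$. For $\Lambda>0$, let
$$
H_x(y)=\sum_{t\in T}\frac{\exp\big(\Lambda\,\mathbf 1\{x\notin\mathcal X_t\}\,b_t\cdot y\big)}{\lceil e^{\Lambda c_t}\rceil},
\qquad G_x(y)=\omega\big(g_{t_x}(y)+H_x(y)\big).
$$
If $x\in\mathcal X_t$, then every term of $H_x(y(t))$ tends to zero as $\Lambda\to\infty$. Indeed, a term with index $t'$ either has numerator one, or has $t'\ne t$ and is controlled by (5). We fix $\Lambda$ large enough that
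$$
H_x(y(t))\le\kappa\ \ (t\in T,\ x\in\mathcal X_t),\qquad H_x(0)\le\tfrac12,\qquad\tfrac12\,\omega e^{\Lambda\kappa}\ge1/\epsilon .\tag{7}
$$
Note that $G_x(0)\le2\omega$, and that $G_x(0)$ does not depend on $x$.

**A property of near-minimizers.** For a sample with code $t$, let
$$
L(y)=\frac1n\sum_i\ln\big(1+G_{x_i}(y)\big),\qquad F(y)=\frac1n\sum_i\frac{G_{x_i}(y)}{1+G_{x_i}(y)} .
$$
Then $F\le L$. By (7) and $\ln(1+G)\le G$,
$$
L(y(t))\le\omega(g_t^*+\kappa).\tag{8}
$$
We claim that
$$
F(y)\le\omega(g_t^*+2\kappa)\quad\Longrightarrow\quad G_x(y)\ge1/\epsilon\ \text{ for all }x\notin\mathcal X_t .\tag{9}
$$
Under the premise, each ratio $G_{x_i}/(1+G_{x_i})$ is at most $4n\omega$, so $1/(1+G_{x_i})\ge1-4n\omega$. It follows that
$$
g_t(y)\le\frac1{n\omega}\sum_iG_{x_i}(y)\le\frac{g_t^*+2\kappa}{1-4n\omega}\le g_t^*+3\kappa,
$$
where the last step uses $4n\omega(g_t^*+3\kappa)\le20n\omega\le\kappa$. By (6), for $x\notin\mathcal X_t$, the term of $H_x(y)$ with index $t$ is at least $e^{\Lambda\kappa}/2$. Now (7) proves the claim.

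The function $L$ is coercive and is determined by $t\in T$. We can thus choose $D>0$ that bounds, for all $t\in T$, the norm of $y(t)$ and of every $y$ with $L(y)\le L(0)$. Set
$$
\lambda_*=\frac{\epsilon\omega\kappa}{4D^2},\qquad\gamma=\sqrt{\lambda_*}\,.
$$

**The bandit problem.** An action has two components. The first determines its features in the $y$ coordinates, and the second determines its feature in the $z$ coordinate. The components are therefore independent under every softmax policy.

As defined above, $G_x(y)$ is a finite sum of terms $c\,e^{f\cdot y}$ with positive rational coefficients $c$. Let $N_0$ be a common denominator of all these coefficients, over all $x$. In context $x$, the first component has $N_0$ *good* values with feature $0$, and, for each term, $N_0c$ *bad* values with feature $f$. The total number of values, $N_0(1+G_x(0))$, is the same in every context. The first component is good with probability $1/(1+G_x(y))$.

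The second component has one good value with feature $\gamma$, and $N_1=\lceil e/\epsilon\rceil$ bad values with feature $0$. It is good with probability $h(z)=e^{\gamma z}/(e^{\gamma z}+N_1)$. Observe that $\gamma z\le1$ implies $h(z)\le\epsilon$.

The reward is one if both components are good, and zero otherwise. Let $\theta_0=(0,z_0)$, with $z_0$ large enough that $h(z_0)\ge1-\epsilon/(2n)$. Then $R(\pi_0)\le2\omega+\epsilon/(2n)\le\epsilon/n$. With probability at least $1-\epsilon$, all $n$ rewards are therefore one. We work on this event.

**The two steps.** All logged propensities are now equal. Up to additive constants and positive factors, objective (1) is
$$
L(y)-\ln h(z)+\lambda_1\big(\|y\|^2+z^2\big),
$$
and objective (2) is one of
$$
L(y)-\ln h(z)+\lambda\|\theta-\hat\theta\|^2,\qquad-h(z)\big(1-F(y)\big)+\lambda\|\theta-\hat\theta\|^2,
$$
for some $\lambda>0$. Write $\hat\theta=(\hat y,\hat z)$ and $\tilde\theta=(\tilde y,\tilde z)$. Since $\hat y$ minimizes $L+\lambda_1\|\cdot\|^2$, we have $L(\hat y)\le L(0)$, and so $\|\hat y\|\le D$.

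If $h(\tilde z)\le\epsilon$, then $\varsigma_{\tilde\theta}$ earns at most $\epsilon$, and we are done. Suppose that $h(\tilde z)>\epsilon$. There are three cases.

*Case 1: $\lambda_1>\lambda_*$ and $\lambda>\lambda_*$.* Each data term is $\gamma$-Lipschitz in $z$. Stationarity gives $|\hat z|\le\gamma/(2\lambda_1)$ and $|\tilde z-\hat z|\le\gamma/(2\lambda)$. Thus $\gamma\tilde z\le\gamma^2/\lambda_*=1$, which contradicts $h(\tilde z)>\epsilon$.

*Case 2: $\lambda_1\le\lambda_*$.* Comparing $\hat y$ with $y(t)$ gives $L(\hat y)\le L(y(t))+\omega\kappa$. Now compare $\tilde\theta$ with $(\hat y,\tilde z)$. The logarithmic objective gives $L(\tilde y)\le L(\hat y)$, and the IPS objective gives $F(\tilde y)\le F(\hat y)$. Either way, $F(\tilde y)\le L(y(t))+\omega\kappa$.

*Case 3: $\lambda\le\lambda_*$.* Compare $\tilde\theta$ with $(y(t),\tilde z)$, whose penalty is larger by at most $4\lambda D^2\le\epsilon\omega\kappa$. Depending on the objective, we obtain
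$$
L(\tilde y)-L(y(t))\le\epsilon\omega\kappa\qquad\text{or}\qquad h(\tilde z)\big(F(\tilde y)-F(y(t))\big)\le\epsilon\omega\kappa .
$$
Again, $F(\tilde y)\le L(y(t))+\omega\kappa$.

By (8) and (9), $\varsigma_{\tilde\theta}$ earns at most $\epsilon$ in every context outside $\mathcal X_t$. The set $\mathcal X_t$ has probability at most $n/N\le\epsilon$, so the expected reward is at most $2\epsilon$. ∎

### A.2 Proof of Lemma 1

Let $\theta^*$ be the minimum-norm point of $\bigcap_jK_j$, and $\theta^{(i)}$ that of $\bigcap_{j\ne i}K_j$. Call $i$ *critical* if $\theta^{(i)}\notin K_i$. Minimum-norm points are unique, so a critical index has $\|\theta^{(i)}\|<\|\theta^*\|$.

Suppose that $I$ is a set of $d+1$ critical indices. Consider the $d+2$ convex sets
$$
K_i\ \ (i\in I),\qquad K'=\{\theta:\|\theta\|<\|\theta^*\|\}\cap\bigcap_{j\notin I}K_j .
$$
If we omit $K'$, the rest contain $\theta^*$. If we omit $K_i$, the rest contain $\theta^{(i)}$. By Helly's theorem, all $d+2$ sets intersect, which contradicts the definition of $\theta^*$. Hence at most $d$ indices are critical. By exchangeability, index $m+1$ is critical with probability at most $d/(m+1)$. ∎

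### A.3 Proof of Theorem 4

Let $c_0=\mathbb E\tanh(Z/2)$ for $Z\sim\mathcal N(\frac12,\frac12)$. Since $\tanh$ is odd and strictly increasing, $c_0\in(0,1)$. Set $c_1=c_0/200$ and $M_0=72/c_0$. The hypotheses imply $n\ge72$ and $d\ge\rho^2\ge16$. When $q=\infty$, we read $1/(q-1)$ as zero.

We describe the problems for $k\in\{2,3\}$. For larger $k$, split action $0$ below into $k-2$ identical copies, and add $2\ln(k-2)\,(e_{d-1}+e_d)$ to $\theta_0$. This preserves the importance weights and the values of the comparators, and the index of a logged copy carries no information.

**A family of problems.** Choose an integer $1\le J\le d-2$, and numbers $\beta\in(0,1]$, $\Delta\in(0,\frac12]$ and $\alpha$, with
$$
6\beta^{1/(q-1)}/M\le\alpha\le6/M .\tag{10}
$$
In particular, $\alpha\le c_0/12$. The problems are indexed by $s\in\{\pm1\}^J$, which we identify with $\sum_js_je_j\in\mathbb R^d$.

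Context $0$ has probability $1-\beta$, and its features and rewards are all zero. Each context $j\in\{1,\dots,J\}$ has probability $\beta/J$, and
$$
\phi(j,0)=0,\qquad\phi(j,1)=\tfrac12(e_{d-1}+e_j),\qquad\phi(j,2)=\tfrac12(e_d-e_j),
$$
where action $2$ is present only if $k=3$. In context $j$, action $1$ has mean reward $\frac12+s_j\Delta$, and the other actions have mean reward $\frac12$.

Let $\theta^\circ=2\ln\alpha\,(e_{d-1}+e_d)$ and $u^\circ=-2\ln\alpha\;e_{d-1}$. We place the signs either in the update or in the logging policy:
$$
\text{(I)}\quad\theta_0=\theta^\circ,\ \ u=u^\circ+s;\qquad\qquad\text{(II)}\quad\theta_0=\theta^\circ+s,\ \ u=u^\circ .
$$
The logging probabilities in context $j$ are proportional to $(1,\alpha,\alpha)$ under (I), and to $(1,\alpha e^{s_j/2},\alpha e^{-s_j/2})$ under (II). Each is at least $\alpha/3$. Action $1$ has probability at most $2\alpha$, and actions $1$ and $2$ together have probability at most $3\alpha$.

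For every $v$, we thus have $w_v=1$ in context $0$ and $w_v\le3/\alpha$ elsewhere. The triangle inequality in $L^{q-1}$ and (10) give
$$
M_q(Q_u)\le1+3\beta^{1/(q-1)}/\alpha\le M .
$$
Hence $u$ is admissible whenever $\|u\|\le\rho$.

**Reduction to testing.** Let $f_j(\pi)=2\pi(1\mid j)-1\in[-1,1]$. For any policy $\pi$,
$$
R(\pi)-R(\pi_{Q_u})=\frac{\beta\Delta}{2J}\sum_{j=1}^Js_j\big(f_j(\pi_{Q_u})-f_j(\pi)\big).\tag{11}
$$
Under both placements, $\theta_0+u=2\ln\alpha\;e_d+s$. For $v\sim Q_u$, the probabilities of $\varsigma_{\theta_0+v}$ in context $j$ are therefore proportional to $(1,e^Z,Y)$, where $s_jZ\sim\mathcal N(\frac12,\frac12)$ and $\mathbb EY\le\alpha e^{3/4}\le3\alpha$. (If $k=2$, set $Y=0$.) The probability of action $1$ is within $Y$ of $e^Z/(1+e^Z)$, so
$$
s_jf_j(\pi_{Q_u})\ge c_0-6\alpha\ge c_0/2 .
$$

We now use Assouad's argument [15]. Suppose that flipping any one sign changes the law of the learner's observations by at most $c_0/4=50c_1$ in total variation. Pairing the sign vectors that differ only at $j$ shows that the average of $s_j\,\mathbb Ef_j(\hat\pi)$ over $s$ is at most $c_0/4$. By (11), some $s$ then satisfies
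$$
\mathbb E\,R(\hat\pi)-R(\pi_{Q_u})\ge c_0\beta\Delta/8 .\tag{12}
$$
It remains to choose the parameters in four cases.

**Informed learners.** Use (I), with Bernoulli rewards and
$$
J=\lfloor\rho^2/2\rfloor,\qquad\beta=1,\qquad\alpha=6/M,\qquad\Delta=c_1\sqrt{MJ/n}\le\tfrac14 .
$$
Then $\|u\|^2\le4\ln^2n+\rho^2/2\le\rho^2$, and $\theta_0$ does not depend on $s$. Flipping $s_j$ affects only the reward of the pair $(j,1)$, which has probability at most $\alpha/J$. The KL divergence between the Bernoulli laws with means $\frac12\pm\Delta$ is at most $16\Delta^2$. The divergence between the samples is thus at most $16n\alpha\Delta^2/J=96c_1^2$, and Pinsker's inequality bounds the total variation by $7c_1$. Equation (12) gives regret $\Omega(\rho\sqrt{M/n})$. This bound also applies to the other learners, which observe less.

**Uninformed learners, $k=3$.** Use (II), with deterministic rewards and
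$$
J=d-2,\qquad\Delta=\tfrac12,\qquad\beta=(c_1MJ/n)^{1-1/q},\qquad\alpha=6\beta^{1/(q-1)}/M .\tag{13}
$$
Then $\alpha\beta=6c_1J/n$. Since $6c_1n\ge6c_1M_0>1$, we have $\alpha\ge n^{-2}$, and so $\|u\|\le4\ln n\le\rho$.

In context $j$, action $0$ has propensity $1/(1+2\alpha\cosh\frac12)$ and reward $\frac12$ under either sign. Examples under the two signs can therefore be coupled to agree unless the context is $j$ and the action is $1$ or $2$. The total variation between the samples is at most $3n\alpha\beta/J=18c_1$. Equation (12) gives regret $\Omega\big((Md/n)^{1-1/q}\big)$. This bound also applies to weight-only learners.

**Weight-only learners, $k=2$.** Use (II) and (13) again, but change the reward distribution of action $0$ in each context $j\ge1$. Let $p\ge1-2\alpha\ge\frac12$ be its propensity, and let $\bar p=\max\{p,\tau\}$. The reward equals $\bar p$ with probability $1/(2\bar p)$, and zero otherwise, so its mean is still $\frac12$.

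The weighted reward, $r/\bar p$, is now Bernoulli, with a parameter between $\frac12$ and $\frac12+2\alpha$. Given context $j$, under either sign, the law of the learner's observation is therefore within $4\alpha$ in total variation of a fixed law: action $0$, accompanied by a fair coin. The total variation between the samples is at most $8n\alpha\beta/J=48c_1$. Equation (12) again gives regret $\Omega\big((Md/n)^{1-1/q}\big)$.

**Uninformed learners, $k=2$.** Use (II), with deterministic rewards, $J=d-2$, $\Delta=\frac12$, $\alpha=6/M$ and $\beta=c_1J/n$. Then $\|u\|\le2\ln n\le\rho$. Context $j$ appears in the sample with probability at most $n\beta/J=c_1$, which bounds the total variation. Equation (12) gives regret $\Omega(d/n)$.

The larger of two lower bounds is at least half their sum, so these four cases establish every row of the table. ∎
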